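# The Terminating Class of Operator Coefficient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Grcar's method oc(k, m) is a recurrence of order m whose coefficients are matrix polynomials of degree k. This paper asks when the homogeneous, full-tableau, residual-minimizing method reproduces every k-th iterate of unrestarted gmres, in exact arithmetic and for almost every complex initial residual. For a nonsingular, nonderogatory matrix whose dimension is large compared with k and m, this happens exactly when m ≥ k + 1 + ρ_k(A). The integer ρ_k(A) is the dimension of a block Krylov space that measures the departure of A from a shifted and scaled Hermitian or unitary matrix. For a normal matrix it counts the eigenvalues off a line or circle. Among large matrices, therefore, the order must exceed the degree, and raising the degree can only shrink the class.

## 1. Introduction

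Some iterative methods for Ax = y keep only a few vectors and yet find the best approximation in the whole Krylov space. They reach the exact solution when that space stops growing. Grcar [7] named the matrices for which a method finds the exact solution its *terminating class*. He reviewed the classes of the older methods, and then introduced the operator coefficient methods without asking for theirs.

This paper finds the class, with termination understood as global optimality for almost every initial residual. There are three results.

First, a large nonderogatory matrix is in the class of oc(k, m) exactly when m ≥ k + 1 + ρ_k(A). Other matrices reduce to nonderogatory ones by restriction to Krylov spaces. Second, order k + 1 suffices for every normal matrix with eigenvalues on a line or circle, whatever its size. Third, no order m ≤ k suffices for any matrix whose minimal polynomial has large degree. For example, oc(1, 2) is globally optimal for Hermitian matrices with many eigenvalues, while oc(2, 2) is not, although it searches a larger space at each step.

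Section 2 reviews earlier work, Section 3 states the theorems, and Section 4 applies them. The proofs are in the Appendix. Numbers are complex, arithmetic is exact, and A is nonsingular.

## 2. Survey

### 2a. Degree One

Faber and Manteuffel [5] showed that a banded recurrence generates orthogonal Krylov bases for all initial vectors only when A\* is a polynomial of low degree in A, or the minimal polynomial has low degree. Liesen and Strakoš [12] give a modern account. Gragg [6] and Jagels and Reichel [10] reached unitary and shifted unitary matrices by coupling two recurrences.

Barth and Manteuffel [1] gave sufficient conditions that cover both cases: A\* may be a rational function of A plus a matrix of low rank. Liesen [11] examined which rational functions occur, and Beckermann, Mertens and Vandebril [2] rewrote the recurrences with gmres residuals. This is the closest earlier work. For k = 1, the sufficiency half of Theorem 1 is the analogue, for residuals, of a single recurrence in [1] that may break down.

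Operator coefficient methods of degree one belong to the family that Gutknecht reviews in [9]. Greif and He [8] show that a related windowed method agrees with gmres for symmetric and shifted skew-symmetric matrices.

### 2b. Higher Degree

The recurrences above have a vector for every degree in the recent past. A method of degree k has only every k-th residual, so they do not apply to it.

The s-step methods of Chronopoulos and Gear [4] also advance several degrees at once. They are globally optimal for Hermitian positive definite matrices, but they keep an orthogonalized block of direction vectors. Grcar suggested that they might be operator coefficient methods. His own method is the following.

> **Oc(k, m), 1989.** Begin from x₀. Choose xₙ to minimize ‖rₙ‖₂ = ‖y − Axₙ‖₂ among the vectors
> $$\sum_{j} c_{0,j}\,x_{n-j}+\sum_{i=1}^k\sum_{j} c_{i,j}\,A^{i-1}r_{n-j},\qquad \sum_j c_{0,j}=1,$$
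> where 1 ≤ j ≤ min(m, n).

This is the homogeneous method with the full tableau, and it is the one meant below. Its candidate residuals are the vectors ΣP_j(A)r_{n−j} with deg P_j ≤ k and ΣP_j(0) = 1.

## 3. Terminating Class

The method is *globally optimal* for r₀ if every xₙ equals iterate nk of unrestarted gmres [14]. It then finds the solution within ⌈d/k⌉ steps, where d is the degree of the minimal polynomial.

Here A belongs to the *terminating class* if the method is globally optimal for almost every r₀. Some exceptions must be allowed. Even for a Hermitian matrix, oc(1, m) never moves if r₀\*Ar₀ = 0.

A line or circle in the complex plane has an equation α|λ|² + βλ̄ + β̄λ + γ = 0, with α and γ real and |β|² > αγ. Associate with it the matrix
$$C=\alpha A^*A+\beta A^*+\bar\beta A+\gamma I .$$
This vanishes exactly when A is normal with all its eigenvalues on the curve. Define
$$\rho_k(A)=\min\ \operatorname{rank}\,[\,C\;\;A^*C\;\;\cdots\;\;(A^*)^{k-1}C\,],$$
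where the minimum is over all lines and circles.

> **Theorem 1.** For all k, m ≥ 1 there is a number d₀(k, m) with the following property. A nonsingular, nonderogatory matrix A of dimension at least d₀ is in the terminating class of oc(k, m) if and only if
> $$m\ \ge\ k+1+\rho_k(A).$$

Some restriction on size is needed. The first m steps are almost always optimal, so every matrix with d ≤ km is in the class. In the principal case, sufficiency needs no restriction.

> **Theorem 2.** If m ≥ k + 1, then every nonsingular normal matrix with its eigenvalues on a line or circle is in the terminating class of oc(k, m).

> **Corollary.** Let A be nonsingular, possibly derogatory, with minimal polynomial of degree at least d₀(k, m).
>
> (a) A is in the class exactly when, for almost every r₀, its restriction to the Krylov space of r₀ satisfies the inequality of Theorem 1.
>
> (b) If m ≤ k, then A is not in the class.
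>
> (c) If m = k + 1, then A is in the class exactly when it is normal with its eigenvalues on a line or circle.
>
> (d) If A is normal, then it is in the class exactly when some line or circle misses at most m − k − 1 of its distinct eigenvalues.

A count suggests the threshold. The tableau supplies (k + 1)m polynomials. They lie, with the next optimal residual polynomial, in a space of dimension at most km + 1 + k + ρ_k. The threshold is where the first number reaches the second.

The count is not a proof, because the tableau might be dependent, or might contain the optimal polynomial without filling the space. The Appendix excludes both by constructing initial vectors for which the iteration stalls in a prescribed pattern at a prescribed step.

## 4. Examples

**Table 1.** *Least order for global optimality at degree k, for nonderogatory matrices of large dimension.*

| matrix | least m |
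|---|---|
| Hermitian, shifted skew-Hermitian, shifted unitary | k + 1 |
| normal, with ρ eigenvalues off a line or circle | k + 1 + ρ |
| bidiagonal Toeplitz matrix of [7, Section 7] | 2k + 1 |
| banded Toeplitz matrix of [7, Appendix 2] | no fixed m |

At most one curve gives a C of small rank. Indeed, write C_i = A\*q_i(A) − p_i(A) for two different curves. Then C₁q₂(A) − C₂q₁(A) is a nonzero polynomial in A of degree at most 2, so the two ranks sum to at least d − 2.

The bidiagonal matrix is a shifted multiple of the upper shift S. Since S\*S − I = −e₁e₁\* and S\*e_i = e_{i+1}, it has ρ_k = k. A defect of rank one thus costs k extra orders here, while an outlying eigenvalue of a normal matrix costs only one.

The last matrix has −1 on the superdiagonal and 1 on the diagonal and three subdiagonals. The lowest nonzero diagonal of any C is the third or fourth, and it has no zero entries. Hence rank C ≥ d − 4.

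The theorems also test Grcar's suggestion. For k ≥ 2 and many eigenvalues, a globally optimal k-step conjugate residual method is not an oc(k, 2) method. Its iterates are almost always those of oc(k, k + 1).

Three matters are not addressed. The least d₀ is not found. The effect of rounding errors is not studied. And a method that fails to be globally optimal is not proved incapable of reaching the solution at some later step.

## Appendix. Proofs

### Proof of Theorem 1

Parts 1 and 2 are preparation. Parts 3–5 show that a matrix in the class has a C of bounded rank. Parts 6–10 prove that certain columns of the tableau are independent, and Part 11 finishes the count.

Let A be nonderogatory of dimension d, and put B = A\*. *Bounded* means bounded in terms of k and m alone, and d is assumed larger than each of the finitely many bounds that arise. Write ⟨f, g⟩ = g\*f. Let 𝒫_ℓ be the polynomials of degree at most ℓ, and let K_ℓ(A, v) = span{v, …, A^{ℓ−1}v}.

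**Part 1.** For two vectors v and w, put W_ℓ = K_ℓ(A, w) and E_ℓ = W_ℓ^⊥. *Problem ℓ* asks for a nonzero p ∈ 𝒫_ℓ with p(A)v ∈ E_ℓ. It has ℓ linear equations in ℓ + 1 unknowns, and its coefficients are the moments ⟨A^j v, A^i w⟩. A solution that is unique up to scale varies continuously with the moments.

A property is *generic* if it holds off the zero set of a nonzero polynomial in v and w̄. The leading moment determinants of orders ℓ ≤ d are generically nonzero, being Gram determinants when w = v. So Problem ℓ generically has a unique monic solution π_ℓ, of degree ℓ. Put u_ℓ = π_ℓ(A)v.

When v = r₀ and w = Ar₀, the gmres residual is u_ℓ/π_ℓ(0). A nonzero polynomial in v and w̄ becomes a nonzero polynomial in r₀ and r̄₀. Hence every rank considered below takes its generic value for almost every r₀.

*Column ℓ* consists of π_ℓ, λπ_ℓ, …, λ^kπ_ℓ. Let T(s, m) be the span of columns s, s + k, …, s + (m − 1)k. Steps n ≤ m are optimal, because T(0, n) contains a polynomial of every degree up to nk. Suppose that n > m, that (n − 1)k < d, and that the earlier steps are optimal. Then
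$$\pi_{\min(nk,d)}\in T((n-m)k,\,m)\tag{1}$$
is sufficient for step n to be optimal, and it is necessary when nk < d. It remains to decide when (1) holds generically.

**Part 2.** Three standard facts are needed.

*(F1) Given a nonderogatory A and a subspace G, a generic v has dim(K_ℓ(A, v) + G) = min(d, ℓ + dim G).*

Let the φ_i be a basis for the functionals that vanish on G, and let v₀ be cyclic. The entire functions φ_i(e^{tA}v₀) are independent. So their Wronskian det[φ_i(A^j e^{tA}v₀)] is nonzero for some t.

*(F2) Let 𝒳 be a linear space of linear maps. For generic v, every X ∈ 𝒳 with Xv = 0 has rank at most dim 𝒳.*

This is the basic lemma on locally dependent operators [3]. Take v to maximize dim 𝒳v, and let the X_i v be a basis of 𝒳v. For any f, the vectors X_i(v + tf) and X(v + tf) = tXf are dependent. Dividing the last by t and letting t → 0 gives Xf ∈ 𝒳v.

*(F3) A nonzero polynomial p has rank p(A) ≥ d − deg p. A generic vector of a subspace S generates an invariant subspace that contains S.*

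These hold because a nonderogatory matrix has one-dimensional eigenspaces and finitely many invariant subspaces.

**Part 3.** In Parts 3–5, A is in the class. Let ℓ = nk be bounded, with n > m. The claim is that T = T(ℓ − mk, m) generically contains all of π_{ℓ−k}, …, π_ℓ.

Take v cyclic for A and B. For ℓ − k ≤ i < ℓ put
$$S_i=\operatorname{span}\{B^aA^bv:\ a<i,\ b\le \ell\}.$$
This space contains v and has bounded dimension, so it is not invariant under B. Therefore the p ∈ 𝒫_ℓ with B^i p(A)v ∈ S_i form a proper subspace, which does not depend on w. By (F1), for generic w, no nonzero member of it solves Problem ℓ. Thus B^i u_ℓ ∉ S_i.

Choose w′ orthogonal to S_i but not to B^i u_ℓ, and replace w by w + tw′ for small real t. The polynomials π₀, …, π_i do not change, so T does not change. By (1), the derivative π̇ of π_ℓ at t = 0 lies in T. It has degree less than ℓ, and
$$\langle B^a\dot\pi(A)v,\,w\rangle=-\langle B^au_\ell,\,w'\rangle\qquad(a<\ell).$$
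The right side is zero for a < i and nonzero for a = i. So π̇ is a combination of π_i, …, π_{ℓ−1} in which π_i occurs. Descending induction on i proves the claim.

**Part 4.** Put c = (m − 1)(k + 2). Choose a bounded multiple s > c of k, and put s′ = s + (m − 1)k. Choose a bounded M > m with s + (M − 1)k ≥ s′ + c.

By (1), each column after the first m adds at most k dimensions, so dim T(s, M) ≤ Mk + m. By Part 3, T(s, M) contains H = span{π_{s′}, …, π_{s+Mk}}. The codimension of H in it is at most (m − 1)(k + 1).

Modulo T(s, M), the space λT(s, M − 1) is spanned by the λ^{k+1}π_{s+jk} with j ≤ M − 2. For j ≥ m − 1, multiply the recurrence (1) for π_{s+(j+1)k} by λ. The coefficient of π_{s+jk} in that recurrence has degree exactly k. So λ^{k+1}π_{s+jk} depends on its predecessors modulo T(s, M), and the first m − 1 suffice.

By Part 3 again, π_{s′}, …, π_{s′+c} lie in T(s, M − 1). Their products with λ therefore span at most c dimensions modulo H. Some nonzero combination p of them has λp ∈ H. Then p(A)v is a nonzero vector of K_{s′+c+1}(A, v) orthogonal to W_{s′} + BW_{s′}. By (F1),
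$$\dim(W_{s'}+BW_{s'})\le s'+c<2s'$$
for generic w. By (F2), there are polynomials p and q of bounded degree, not both zero, for which Bq(A) − p(A) has bounded rank.

**Part 5.** Write X ≈ Y when X − Y has bounded rank. By (F3), a polynomial F of bounded degree with F(A) ≈ 0 is zero. So q ≠ 0. Also by (F3), common factors of p and q may be cancelled. Let R = p/q have degree e.

Induction gives B^i q(A)^i ≈ p(A)^i for bounded i. Taking adjoints gives q̄(B)A ≈ p̄(B), where bars conjugate the coefficients. Multiplying this on the right by q(A)^e shows that
$$q^e\,\bigl(\lambda\,\bar q(R)-\bar p(R)\bigr)=0 .$$
This is impossible when e = 0. Otherwise it says R̄(R(λ)) = λ, so e = 1.

Thus a nontrivial combination X of BA, B, A and I has bounded rank. One of X + X\* and i(X − X\*) has the form of C, with coefficients not all zero. If α = 0, then β ≠ 0. If α ≠ 0, then
$$C/\alpha=(A+\beta/\alpha)^*(A+\beta/\alpha)-(|\beta|^2-\alpha\gamma)/\alpha^2,$$
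which has rank at least d − 1 unless |β|² > αγ. Either way, C belongs to a line or circle and has bounded rank.

**Part 6.** In both directions of the theorem, a curve can now be fixed for which C has bounded rank. Shifting and scaling A changes the π_ℓ only by an affine substitution and scalar factors. It may make A singular, which is harmless now that v and w are independent. So there are two cases:
$$\text{line: } C=A-B,\ \ \theta(\lambda)=1;\qquad\quad \text{circle: } C=BA-I,\ \ \theta(\lambda)=\lambda .$$

Let N_e be the range of [C BC ⋯ B^{e−1}C], and put ρ = dim N_k. A vector f is orthogonal to N_e exactly when CA^i f = 0 for all i < e.

For P ∈ 𝒫_k, put P^# = P in the line case and P^#(λ) = λ^kP(1/λ) in the circle case. Define
$$D(P)=\theta(B)^kP(A)-P^\#(B).$$
Telescoping gives, in the two cases,
$$D(\lambda^e)=\sum_{i<e}B^{e-1-i}CA^i,\qquad D(\lambda^e)=\sum_{i<e}B^{k-e+i}CA^i .$$
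So D(1) = 0, every D(P) vanishes on N_k^⊥, and by induction on e the ranges of the D(P) sum to N_k. Since BE_ℓ ⊂ E_{ℓ−1}, for ℓ ≥ s ≥ k there is a splitting
$$\theta(B)^kP(A)u_\ell=P^\#(B)u_\ell+D(P)u_\ell,\qquad P^\#(B)u_\ell\in E_{s-k},\quad D(P)u_\ell\in N_k.\tag{2}$$

**Part 7.** This part builds a scalar model that stalls where it is told to. The device is a continued fraction with partial quotients of high degree, as in Padé theory [13].

Let z₁, …, z_h be distinct points, nonzero in the circle case, and let χ = ∏(λ − z_t). Given complex weights ω_t, *Model Problem ℓ* asks for a nonzero p ∈ 𝒫_ℓ with
$$\sum_t\omega_t\,z_t^{\pm i}\,p(z_t)=0\qquad(0\le i<\ell).$$
The upper sign is for the line and the lower for the circle.

Choose *cuts* 0 = b₀ < b₁ < ⋯ < b_ν = h, and put e_i = b_i − b_{i−1}. For monic q_i of degrees e_i, define
$$f_{-1}=0,\qquad f_0=1,\qquad f_i=q_if_{i-1}-\eta\,\theta^{e_i}f_{i-2}.\tag{3}$$
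Then f_i is monic of degree b_i. When η = 0, the equation f_ν = χ is solved by any division of the points into groups of sizes e_i. The Jacobian with respect to the q_i is nonsingular there, because they are pairwise coprime. So for small η ≠ 0 there are nearby q_i with f_ν = χ.

*Claim. There are weights for which f_i is the only solution, up to scale, of Model Problem b_{i+1} − 1, for each 0 ≤ i < ν.*

Put g_ν = 0, g_{ν−1} = 1, and g_{i−1} = q_{i+1}g_i − ηθ^{e_{i+2}}g_{i+1}. Then deg g_i = h − b_{i+1}, and descending induction gives
$$\chi=f_{i+1}g_i-\eta\,\theta^{e_{i+2}}f_ig_{i+1}.\tag{4}$$
In particular g_{−1} = χ. The sequence η^iθ^{b_{i+1}}g_i satisfies the recurrence in (3), and its term i = −1 vanishes at the points. So the weights ω = θ^{b₁−2}g₀/χ′ satisfy
$$\omega f_i=\eta^i\,\theta^{\,b_{i+1}-2}g_i/\chi'\quad\text{at the points.}\tag{5}$$

Recall that Σ_t z_t^j/χ′(z_t) = 0 for 0 ≤ j ≤ h − 2. By this and a dimension count, p solves Model Problem ℓ exactly when ωp = θ^{ℓ−1}g/χ′ at the points, for some g ∈ 𝒫_{h−1−ℓ}. With ℓ = b_{i+1} − 1, equation (5) shows that f_i is a solution.

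For any solution p and its g, equation (5) shows that the polynomials
$$f_ig-\eta^ipg_i\qquad\text{and}\qquad f_{i+1}g-\eta^{i+1}\theta^{e_{i+2}}pg_{i+1}$$
vanish at all the points. By their degrees, the first is zero and the second is κχ for a constant κ. Multiply the second by f_i, and use the first and (4). The result is η^i p = κf_i, which proves the claim.

**Part 8.** This part and the next prove the following.

> **Lemma.** There is a bounded d₁ with this property. Let 0 ≤ s ≤ d − d₁ and 0 ≤ σ ≤ ρ. Put δ = k + σ and ℓ_j = s + jk. Let Ω be a generic set of pairs (v, w), and assign to each of its w a subspace N(w) of codimension σ in N_k. Then for some pair in Ω, the only P₀, …, P_δ ∈ 𝒫_k satisfying these conditions are zero:
>
> (i) ΣP_jπ_{ℓ_j} = 0;
>
> (ii) ΣD(P_j)u_{ℓ_j} ∈ N(w);
>
> (iii) if s < k, then P₀ is a constant multiple of θ^k.

The conclusion is unaffected by rescaling the π_{ℓ_j}. So it makes sense for any pair at which Problems ℓ_j have unique solutions up to scale.

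Put s₀ = min(s, k), a = s − s₀, and h = s₀ + δk + 1. The plan is to stall the iteration at degree a, so that a perturbation of v plants the model there.

*The vector ψ.* Let S = N_{2h}^⊥ and choose ψ generic in S. For i < h and j ≤ h, the vector B^jA^iψ depends only on j ± i. Let Ψ be the span of these 2h vectors, and let Ψ′ be the span of the 2h − 1 that have j < h. Then BΨ′ ⊂ Ψ.

The 2h vectors are independent modulo N_{2h+1}. Otherwise (F2), applied to maps from S to the quotient, gives a nontrivial combination of the corresponding powers of A and B with bounded rank. That contradicts (F3), after multiplication on the right by A^h in the circle case.

*The vector φ.* Let U = S ∩ Ψ′^⊥ and choose φ generic in U. Then
$$\langle A^j\varphi,\,A^i\psi\rangle=0\qquad(i,j<h).\tag{6}$$
Put V = Ψ^⊥. By the independence just proved, φ ∉ V. Hence AV ⊂ Ψ′^⊥ = V ⊕ ℂφ. Let Â be the map on V obtained by applying A and dropping the φ component.

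The map Â is nonderogatory. If it had two independent eigenvectors for z, then z would be an eigenvalue of A with ker(A − z) ⊂ V and φ ∈ (A − z)V. There are finitely many eigenvalues with ker(A − z) ⊂ V. For each, the independence provides f ∉ V orthogonal to N_{2h+1} + (B − z̄)Ψ′. Then (A − z)f lies in U but not in (A − z)V. So a generic φ avoids all these subspaces.

*The initial vectors.* Consider the rational functions
$$\langle(z-A)^{-1}\varphi,\,\psi\rangle\qquad\text{and}\qquad\langle(z-A)^{-1}\psi,\,\varphi\rangle .$$
By (F3), neither vanishes identically for a nonzero φ ∈ U. As φ varies, the numerators of each, over det(z − A), form a linear space of dimension dim U. Once the common factor of such a space is removed, a generic member has simple zeros that avoid any given finite set (Bertini's theorem). So each function has at least dim U − 1 distinct zeros away from 0 and the spectrum.

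Let Z be the span of the (z − A)^{−1}φ at these zeros of the first function. Let Z′ be the span of the (z − A)^{−1}ψ at those of the second. Resolvent vectors at distinct points are independent, up to the dimension of the invariant subspace generated. So Z and Z′ have bounded codimension, by (F3).

If d₁ is large enough, there are zeros ζ₁, …, ζ_a of the second function whose vectors are independent modulo Z^⊥ + N_k + Ψ. Put w₀ = ∏(A − ζ_i)^{−1}ψ. By partial fractions those vectors span W_a = K_a(A, w₀). Thus
$$W_a\cap Z^\perp=0,\qquad (W_a+\Psi)\cap N_k=0.\tag{7}$$
By the first equation, there are a zeros of the first function whose vectors pair nonsingularly with W_a. Let π be the monic polynomial with these zeros. For a vector ξ to be chosen, put
$$v_\varepsilon=\pi(A)^{-1}(\varphi+\varepsilon\xi).$$
For small ε, let Π_ε project onto W_a^⊥ along K_a(A, v_ε). Write Π = Π₀, which does not depend on ξ.

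*The stall.* For j < h,
$$A^j\varphi\perp W_a,\qquad A^j\psi\perp K_a(A,v_0).\tag{8}$$
To see the first, put f = (ζ_i − A)^{−1}ψ and μ_j = ⟨A^jφ, f⟩, so μ₀ = 0. Use Af = ζ_i f − ψ, CA^jφ = 0, and (6). They give μ_{j+1} = ζ̄_iμ_j for the line and μ_j = ζ̄_iμ_{j+1} for the circle, when j + 1 < h. Since ζ_i ≠ 0, all the μ_j vanish. The second statement is symmetric.

Now consider Problem a + t for (v_ε, w₀), where t < h and ε ≠ 0. Write the unknown polynomial as πF plus a remainder of degree less than a. Orthogonality to W_a determines the remainder from F. By (8), the remainder tends to zero with ε, and the resulting vector is
$$F(A)\varphi+\varepsilon\,\Pi_\varepsilon F(A)\xi .\tag{9}$$
By (6), the remaining equations are ⟨Π_εF(A)ξ, A^iψ⟩ = 0 for i < t. By (8), they tend to
$$\langle F(A)\xi,\,A^i\psi\rangle=0\qquad(i<t).\tag{10}$$
The moments in (10) are inner products of ξ with the independent vectors that span Ψ′. They can therefore be made equal to those of any model from Part 7. Adding a vector of V to ξ does not change them.

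**Part 9.** Choose a sequence of w's from Ω that tends to w₀, and along which N(w) tends to a limit N′. This is done before ξ is chosen.

*Independent obstructions.* The space ΠV contains (W_a + Ψ)^⊥. So by (7), D(P)Π maps V onto the whole range of D(P). Let N^{(e)} be the sum of N′ and the ranges of the D(P) with deg P ≤ e. Then N^{(0)} = N′ and N^{(k)} = N_k.

Choose z so that each (Â − z)^e, 1 ≤ e ≤ k, is nonsingular and nonderogatory. Make a list Q₁, …, Q_σ by taking e = 1, …, k in turn and repeating (λ − z)^e as many times as dim N^{(e)}/N^{(e−1)}. For generic f ∈ V, the vectors
$$D(Q_j)\,\Pi\,(Q_{j-1}\cdots Q_1)(\hat A)\,f\qquad(1\le j\le\sigma)\tag{11}$$
are independent modulo N′. Indeed, D((λ − z)^e)Π maps V onto N^{(e)}/N^{(e−1)}. Applying (F1) to (Â − z)^e and the kernel of this map shows that run e supplies a basis of the quotient.

Fix such an f. The determinant of (11) is a polynomial that is homogeneous in each Q_j. So it is also nonzero for generic monic Q_j of degree k. Fix such Q_j, with all roots distinct and nonzero.

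*The model.* Put t₀ = s₀, and t_j = min(k − 1, δ − j) for 1 ≤ j ≤ δ. Take as cuts the numbers s₀ + jk − t_j and s₀ + jk + 1, for 0 ≤ j ≤ δ. The two numbers for each j are consecutive cuts. By Part 7, Model Problem s₀ + jk has a unique monic solution F_j, of degree s₀ + jk − t_j.

Thus F₀ = 1, and F₁ = q₁ has degree s₀ + 1. The degrees then rise by k as far as F_{σ+1}, and by k + 1 afterward. Equation (3) gives σ relations
$$F_{j+1}-q_{j+1}F_j+\eta\,\theta^kF_{j-1}=0\qquad(1\le j\le\sigma).\tag{12}$$
Choose the points so that q_{j+1} = Q_j when η = 0, with the other points generic.

Every relation ΣP_jF_j = 0 that obeys (iii) is a combination of (12). The degrees force P_j = 0 for j > σ + 1. They also force the last nonzero coefficient to be constant when its index is at least 2, so it can be removed with (12). This preserves (iii) and leaves P₀ + P₁q₁ = 0. Then P₀ = P₁ = 0, either because deg q₁ = k + 1 or because q₁ does not divide θ^k.

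Applying the map (P_j) ↦ ΣD(P_j)ΠF_j(A)ξ to the relations (12) gives, up to sign,
$$D(q_{j+1})\,\Pi F_j(A)\xi-\eta\,D(\theta^k)\,\Pi F_{j-1}(A)\xi\qquad(1\le j\le\sigma).\tag{13}$$
For ξ ∈ V, the vectors F_j(A)ξ and F_j(Â)ξ differ by a combination of the A^iφ with i < h. These are fixed by Π and annihilated by every D(P). So for η = 0 and ξ₁ = q₁(Â)^{−1}f, the vectors (13) are the vectors (11).

Fix η ≠ 0 so small that the vectors (13) for ξ₁ remain independent modulo N′. Let ξ₀ produce the model's moments in (10), and put ξ = ξ₀ + τξ₁. For large τ, the vectors (13) for ξ are independent modulo N′. Therefore the system
$$\sum P_jF_j=0,\qquad \sum D(P_j)\,\Pi F_j(A)\xi\in N',\qquad\text{(iii)}\tag{14}$$
has only the zero solution.

*The limit.* At (v_ε, w₀), Problem ℓ_j has a unique solution up to scale for small ε ≠ 0, and it tends to πF_j. Every D(P) annihilates the first term of (9). So conditions (i)–(iii), with N′ for N(w) and with (ii) divided by ε, tend to (14).

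Injectivity of a linear system is an open condition. Hence (i)–(iii) have only the zero solution for some fixed ε ≠ 0. The same is true at the pairs of Ω with w far along the chosen sequence and v near v_ε. This proves the Lemma.

**Part 10.** *Let s ≥ k, δ = min(s, k + ρ), and s + δk < d. Then columns s, s + k, …, s + δk are generically independent.*

Suppose instead that generically ΣP_jπ_{ℓ_j} = 0, with the P_j not all zero. By (2),
$$\sum D(P_j)u_{\ell_j}=-\sum P_j^\#(B)u_{\ell_j}\ \in\ N_k\cap E_{s-k}.\tag{15}$$
By (F1), this intersection generically has codimension δ − k in N_k. If s ≤ d − d₁, that contradicts the Lemma.

If s > d − d₁, then δ = k + ρ and both sides of (15) vanish. This case is handled by reversing the iteration.

The matrix B is in the same case of Part 6 as A, with the same ρ. For the line, this holds because A and B differ by C. For the circle, f ⊥ N_k implies B^iA^kf = A^{k−i}f for i ≤ k. So A^k maps N_k^⊥ injectively into the corresponding space for B, and symmetry gives equal dimensions.

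Let v′ span K_{d−1}(A, w)^⊥, and let w′ span K_{d−1}(A, v)^⊥. Then
$$E_\ell=K_{d-\ell}(B,v'),\qquad K_{\ell+1}(A,v)=K_{d-1-\ell}(B,w')^\perp .$$
So u_ℓ is, up to scale, the vector of Problem d − 1 − ℓ for B, v′ and w′. The correspondence between the pairs is birational up to scale, so generic pairs correspond.

Now ΣP_j^#(B)u_{ℓ_j} = 0, and the degrees in the reversed problem are bounded. Hence the coefficients P_j^#, rescaled and taken in reverse order, satisfy (i) for B. They satisfy (ii) with the zero subspace, because (P^#)^# = P and ΣP_j(A)u_{ℓ_j} = 0. Finally, P_δ is constant by the degrees in the original relation, so P_δ^# satisfies (iii). This contradicts the Lemma for B, with σ = ρ and lowest index d − 1 − ℓ_δ < d₁.

**Part 11.** Suppose A is in the class. Parts 3–5 give a curve with bounded ρ. Take a bounded multiple s ≥ k + ρ of k. If m ≤ k + ρ, then Part 10 shows π_{s+mk} ∉ T(s, m), contrary to (1). So m ≥ k + 1 + ρ ≥ k + 1 + ρ_k(A).

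Conversely, suppose m ≥ k + 1 + ρ for some curve. Let n > m and (n − 1)k < d. Put s = (n − m)k and δ = min(s, k + ρ), so δ < m. The first δ + 1 columns of T(s, m) are independent by Part 10, and each later column adds k new degrees. Thus
$$\dim T(s,m)\ \ge\ mk+\delta+1 .$$

For f ∈ W_{s−k} ∩ N_k^⊥, consider the functional p ↦ ⟨p(A)v, θ(A)^k f⟩. At least s − δ of these are independent, because θ(A)^k maps W_{s−k} injectively into W_s and the moment determinant of order s is nonzero. By (2), they annihilate both T(s, m) and π_{min(nk,d)}.

Their common kernel in 𝒫_{nk} has dimension at most mk + δ + 1. It therefore equals T(s, m), and (1) follows. ∎

### Proof of Theorem 2

For almost every r₀, the restriction of A to its Krylov space is unitarily similar to the diagonal matrix of the d distinct eigenvalues z_t. Normalize as in Part 6, so that z̄_t = z_t^{±1} and ρ = 0. Problem ℓ is then Model Problem ℓ with the weights ω_t = v_t w̄_t, and these weights are arbitrary.

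Let s ≥ k and s + k² < d. Take as cuts 0, d, and the numbers s + jk − (k − j) and s + jk + 1 for 0 ≤ j ≤ k. Part 7 gives weights for which Problem s + jk has a unique solution up to scale, of degree s − k + j(k + 1).

The products of these solutions with 1, λ, …, λ^k all have different degrees, so they are independent. By continuity, columns s, …, s + k² are independent on an open set of pairs, and hence generically. This is the conclusion of Part 10 with no restriction on d. The converse argument of Part 11 now applies. ∎

### Proof of the Corollary

The iteration from r₀ takes place in the Krylov space of r₀. For almost every r₀ that space has dimension d, and the restriction of A to it is nonderogatory.

Consider the pairs (p, r), with p ∈ 𝒫_{d−1}, for which the method is not globally optimal from p(A)r. They form a semialgebraic set, and p(A) is invertible for almost every p. By Fubini's theorem, A is in the class exactly when almost all of its restrictions are. This proves (a), and (b) follows.

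For normal A, almost every restriction is unitarily similar to the diagonal matrix of distinct eigenvalues. There the range of C is spanned by the eigenvectors off the curve, and it is invariant under A\*. This proves (d).

For (c), take d₀ ≥ 3 and let A be in the class. By (a), almost every restriction is normal with its eigenvalues on a line or circle. These restrictions have the same eigenvalues, so the curve is the same for all. Hence r₀\*Cr₀ = 0 for almost every r₀, and C = 0. The converse is Theorem 2. ∎
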